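# A Bobkov–Nazarov inequality for all isotropic log-concave measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that if $X$ is an isotropic, log-concave vector in $\mathbb R^n$ with law $\mu$, there is a norm $\|\cdot\|_\mu$ for which $\|\langle X,t\rangle\|_{L_p}\le C(\sqrt p\,|t|+p\|t\|_\mu)$ for all $p\ge1$ and $t\in\mathbb R^n$, and $\mathbb E\|G\|_\mu\le\sqrt{\log(en)}$. Here $C$ is an absolute constant and $G$ is the standard Gaussian vector. The order $\sqrt{\log n}$ is optimal. For unconditional measures this is the Bobkov–Nazarov inequality, with the $\ell_\infty^n$ norm. For every closed group of orthogonal maps containing $-\mathrm{Id}$, we deduce a description of the largest moments of an invariant, isotropic, log-concave measure, up to a factor $C\sqrt{\log(en)}$ in the subexponential term.

**Résumé**

Pour tout vecteur log-concave isotrope $X$ de $\mathbb R^n$, de loi $\mu$, nous construisons une norme telle que $\|\langle X,t\rangle\|_{L_p}\le C(\sqrt p\,|t|+p\|t\|_\mu)$ pour tous $p\ge1$ et $t\in\mathbb R^n$, et $\mathbb E\|G\|_\mu\le\sqrt{\log(en)}$. L'ordre $\sqrt{\log n}$ est optimal. Nous en déduisons des estimations de moments pour les mesures invariantes par un groupe fermé d'isométries contenant $-\mathrm{Id}$.

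## 1. Introduction

This note concerns the tails of linear functionals of a log-concave vector that has no symmetries, or has symmetries other than changes of signs.

**Definition 1.1** A random vector $X$ in $\mathbb R^n$, or its law $\mu$, is *isotropic* if it is centred and has covariance $\mathrm{Id}$. It is *log-concave* if it has a log-concave density, and *unconditional* if its law is invariant under changes of signs of the coordinates. The centroid body $Z_p(\mu)$ is the convex body with support function $t\mapsto\|\langle X,t\rangle\|_{L_p}$.

Throughout, $|\cdot|$ is the Euclidean norm, $G$ is a standard Gaussian vector, $\ell(K)=\mathbb E\sup_{x\in K}\langle G,x\rangle$, and $c,C$ are absolute constants that may change from line to line. Standard facts on log-concave measures may be found in [4].

Mendelson and Paouris [13] bounded the linear and quadratic empirical processes of an isotropic, unconditional, log-concave vector. Their starting point, like that of Latała [8], is the Bobkov–Nazarov theorem [2], by which such a vector is dominated by a vector with independent exponential coordinates. In terms of moments,
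$$\|\langle X,t\rangle\|_{L_p}\le C\big(\sqrt p\,|t|+p\|t\|_{\ell_\infty^n}\big),\qquad p\ge1,\ t\in\mathbb R^n. \tag{1}$$
Without unconditionality, the standard substitute is the bound $Cp|t|$. The gain in (1) is that the subexponential term is measured in a very small norm: $\mathbb E\|G\|_{\ell_\infty^n}\sim\sqrt{\log n}$, while $\mathbb E|G|\sim\sqrt n$.

**Question 1.2** Does every isotropic, log-concave measure satisfy (1) once $\ell_\infty^n$ is replaced by a suitable norm that is equally small on average? If the measure is invariant under a given group, how is that norm related to the group?

We have not found this question in the literature. Earlier results concern typical or well chosen directions. The mean width of $Z_p(\mu)$ was estimated by Paouris [16] and E. Milman [15], and Letwin and Mikulincer [9] showed that every convex body has a subgaussian direction. The closest work is by Brazitikos [3, Theorem 7.1], who proved the sharp estimates
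$$\ell(Z_p(\mu))\le C\big(\sqrt{pn}+p\sqrt{\log(en)}\big),\qquad \log N\big(Z_p(\mu),u\sqrt p\,B_2^n\big)\le \frac{Cp}{u^2}\log\Big(e+\frac{nu^2}{p}\Big) \tag{2}$$
for $1\le p\le n$ and $u\ge C$. With Dudley's integral, these lead to a norm whose Gaussian mean is at most $C\log^{3/2}(en)$. They cannot give more by themselves: for $p=\sqrt n$, the weak-$\ell_1$ ball of radius $p$ satisfies both estimates and requires that order.

Our main result answers the first part of Question 1.2.

**Theorem 1.3** *There is an absolute constant $C$ with the following property. For every isotropic, log-concave vector $X$ in $\mathbb R^n$, with law $\mu$, there is a norm $\|\cdot\|_\mu$ such that:*

1. *$\|\langle X,t\rangle\|_{L_p}\le C(\sqrt p\,|t|+p\|t\|_\mu)$ for every $p\ge1$ and $t\in\mathbb R^n$;*
2. *$\|t\|_\mu\le|t|$ for every $t$, and $\mathbb E\|G\|_\mu\le\sqrt{\log(en)}$;*
3. *$\|\cdot\|_\mu$ is invariant under every orthogonal map that preserves $\mu$.*

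For the product exponential measure, letting $p\to\infty$ gives $\|t\|_\mu\ge c\|t\|_{\ell_\infty^n}$, so the order $\sqrt{\log n}$ is optimal. Averaging over $t$ recovers the first estimate in (2). Sudakov's inequality recovers the second, with the logarithm replaced by $\log(en)$.

In the opposite direction, every norm of bounded Gaussian mean occurs.

**Theorem 1.4** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^n$ with $\mathbb E\|G\|\le1$. There is an isotropic, log-concave vector $Y$, invariant under every orthogonal map that preserves $\|\cdot\|$, such that $\|\langle Y,t\rangle\|_{L_p}\ge c(\sqrt p\,|t|+p\|t\|)$ for every $p\ge1$ and $t\in\mathbb R^n$.*

Now let $H\subset O(n)$ be a closed group containing $-\mathrm{Id}$, with Haar probability measure $dh$. Let $\mathcal L(H)$ be the class of $H$-invariant, isotropic, log-concave vectors.

**Definition 1.5** Let $\sigma_H(t)$ be the least $\sigma\ge0$ such that $\int_He^{\langle ht,y\rangle}dh\le e^{\sigma^2|y|^2/2}$ for all $y$. Let $\mathrm{dom}(H)$ be the infimum of those $D$ for which some isotropic, log-concave $Y$ satisfies $\|\langle X,t\rangle\|_{L_p}\le D\|\langle Y,t\rangle\|_{L_p}$ for all $X\in\mathcal L(H)$, $p\ge1$ and $t\in\mathbb R^n$.

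For the group of sign changes, $\sigma_H$ is the $\ell_\infty^n$ norm, and the Bobkov–Nazarov theorem says that $\mathrm{dom}(H)\le C$.

**Theorem 1.6** *For every such group $H$, every $p\ge1$ and every $t\in\mathbb R^n$,*
$$c\big(\sqrt p\,|t|+p\,\sigma_H(t)\big)\le\sup_{X\in\mathcal L(H)}\|\langle X,t\rangle\|_{L_p}\le C\big(\sqrt p\,|t|+p\sqrt{\log(en)}\,\sigma_H(t)\big). \tag{3}$$
*Each side gives the true order for some $H$ and $t$. Moreover,*
$$\frac{c}{\sqrt{\log(en)}}\,\mathbb E\sigma_H(G)\le \mathrm{dom}(H)\le C\sqrt{\log(en)}\;\mathbb E\sigma_H(G), \tag{4}$$
*and if $H$ is finite then $\mathrm{dom}(H)\ge c\sqrt{n/\log|H|}$.*

In particular, a finite group needs exponentially many elements for its class to have a dominating measure. We do not determine, for a general $H$, where the truth lies between the two sides of (3) or of (4).

The proof of Theorem 1.3 has three steps. We first represent a large deviation by the barycentre of a log-concave measure with bounded covariance. We then split a random barycentre into a short vector and a vector that correlates little with $G$. Finally, a minimax argument makes the splitting deterministic.

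Two deep results are used: the slicing theorem of Klartag and Lehec [7], and a comparison theorem from [3]. The latter extends work of Eldan and Lehec [6] and relies on the Kannan–Lovász–Simonovits inequality [1]. The first step is close in spirit to Eldan's measure decompositions [5]. Displacement interpolation of conditional laws, which enters the second step, was used by Zhang [19] to compare weak and strong moments.

## 2. Conditioning with bounded covariance

In Sections 2–4, $\mu$ is a fixed isotropic, log-concave measure. We write $D(\cdot\|\cdot)$ for relative entropy.

**Lemma 2.1** *There is an absolute constant $\beta\ge1$ with the following property. If $\Omega$ is compact and convex and $\mu(\Omega)\ge e^{-p}$, there is a log-concave probability measure $\nu$ on $\Omega$ with $\mathrm{Cov}(\nu)\preceq2\beta\,\mathrm{Id}$ and $D(\nu\|\mu)\le5p$.*

**Proof.** Let $\nu_0=\mu(\cdot\,|\,\Omega)$. Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $\mathrm{Cov}(\nu_0)$ that exceed $\beta$, and let $f_0$ and $f$ be the densities of the marginals of $\nu_0$ and $\mu$ on the span of the corresponding eigenvectors. Then $f_0\le e^pf$. The slicing theorem [7] states that a log-concave density on $\mathbb R^k$ with covariance $\Sigma$ is bounded by $C^k(\det\Sigma)^{-1/2}$, so $\|f_0\|_\infty\le C^k\prod_i\lambda_i^{-1/2}$.

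Since $f$ is isotropic, $\|f\|_\infty\ge(2\pi e)^{-k/2}$. Integrating $\sqrt{f(y)f(y_0)}\le f((y+y_0)/2)$ in $y$ gives $\int\sqrt f\le2^k\|f\|_\infty^{-1/2}$. Hence, for an absolute constant $C_1\ge1$,
$$1=\Big(\int f_0\Big)^2\le e^p\|f_0\|_\infty\Big(\int\sqrt f\Big)^2\le e^pC_1^k\prod_{i\le k}\lambda_i^{-1/2}.$$
Choosing $\beta=C_1^4$, we obtain $\sum_{i\le k}\log\lambda_i\le4p$.

Let $\varphi$ be a $C^1$ function that vanishes on $(-\infty,\beta]$ and satisfies $0\le\varphi'(u)\le1/u$ for $u>\beta$, with $\varphi'(u)=1/u$ for $u\ge2\beta$. By weak compactness and lower semicontinuity, the functional
$$\nu\mapsto D(\nu\|\mu)+\mathrm{tr}\,\varphi(\mathrm{Cov}(\nu))$$
has a minimizer $\nu$ among the probability measures on $\Omega$. Comparison with $\nu_0$ shows that $D(\nu\|\mu)\le5p$.

Let $b$ and $\Sigma$ be the barycentre and covariance of $\nu$, and set $q(y)=\langle\varphi'(\Sigma)(y-b),y-b\rangle$. For any probability measure $\nu'$ on $\Omega$, the covariance of $(1-\varepsilon)\nu+\varepsilon\nu'$ is $\Sigma+\varepsilon\int(y-b)^{\otimes2}d(\nu'-\nu)+O(\varepsilon^2)$. By minimality and the convexity of entropy,
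$$D(\nu\|\mu)+\int q\,d\nu\le D(\nu'\|\mu)+\int q\,d\nu'.$$
By the Gibbs variational principle, $\nu$ is proportional to $e^{-q}1_\Omega\,\mu$. In particular it is log-concave.

Suppose that $\Sigma\theta=u\theta$ with $|\theta|=1$ and $u\ge2\beta$. Then $q(y)-\langle y-b,\theta\rangle^2/u$ is convex. By Prékopa's theorem, the density of $\langle y-b,\theta\rangle$ under $\nu$ is $e^{-s^2/u}$ times a log-concave function. Its variance is therefore at most $u/2$, by the Brascamp–Lieb inequality. But this variance equals $u$, a contradiction. ∎

For $p\ge1$, let $A_p$ be the set of barycentres of log-concave measures $\nu$ with $\mathrm{Cov}(\nu)\preceq2\beta\,\mathrm{Id}$ and $D(\nu\|\mu)\le5p$. If $x$ is such a barycentre and $|\theta|=1$, then $c\langle x,\theta\rangle\le D(\nu\|\mu)+\log\mathbb Ee^{c\langle X,\theta\rangle}\le5p+1$. Thus $A_p\subset C_0pB_2^n$ for an absolute constant $C_0$.

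An open half-space of measure greater than $e^{-p}$ contains a compact convex set of measure at least $e^{-p}$. By Lemma 2.1 it meets $A_p$. Therefore
$$Pr\Big(\langle X,t\rangle>\sup_{x\in A_p}\langle x,t\rangle\Big)\le e^{-p}. \tag{5}$$

## 3. Splitting a random barycentre

Set $L=\lceil\log(en)\rceil$. For a bounded random vector $V$, let $w(V)$ be the supremum of $\mathbb E\langle V,G\rangle$ over all couplings of $V$ with a standard Gaussian vector. We write $w(V|J=j)$ for the same quantity computed from a conditional law, and $\mathrm{Ent}(J)$ for Shannon entropy.

We need the following special case of [3, Corollary 1.3, (7)].

**Theorem 3.1 (Brazitikos)** *There is an absolute constant $v$ with the following property. If $S=L^{-1/2}\sum_{l\le L}Y_l$, where the $Y_l$ are independent, isotropic and log-concave, then $S$ can be coupled with a vector $\widehat S$ such that $\mathbb E|S-\widehat S|^2\le1$ and $\mathbb E\phi(\widehat S)\le\mathbb E\phi(\sqrt v\,G)$ for every convex $\phi$.*

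The error bound in [3] is $C(n/L)e^{-cL(v-1)^2/v}$, which is at most $1$ when $v$ is a large enough constant.

**Lemma 3.2** *There is an absolute constant $R\ge1$ such that the following statements hold for every random vector $V$ with $|V|\le d$.*

*(a) If $J$ is defined on the same space and takes finitely many values, and $\bar w=\sum_jPr(J=j)\,w(V|J=j)$, then $\bar w\le w(V)\le\bar w+d\sqrt{2\,\mathrm{Ent}(J)}$.*

*(b) Let $S=L^{-1/2}\sum_{l\le L}Y_l$, where the $Y_l$ are independent copies of a centred log-concave vector with covariance $\Sigma\preceq2\beta\,\mathrm{Id}$. For every coupling of $V$ and $S$,*
$$\mathbb E\langle V,S\rangle\le\tfrac R2\,w(V)+Rd.$$

**Proof.** (a) Couplings of the conditional laws of $V$ with $G$ combine into a coupling of $V$ with $G$, which gives the first inequality. For the second, take any coupling of $(V,J)$ with $G$. Given $J=j$, the law of $G$ has entropy at most $\log(1/Pr(J=j))$ relative to the Gaussian measure. By Talagrand's transport inequality (see [18]), it can be coupled with a standard Gaussian vector at $L_2$ distance at most $\sqrt{2\log(1/Pr(J=j))}$. Average over $j$ and use Jensen's inequality.

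(b) Let $S'=(2\beta)^{-1/2}\big(S+(2\beta\,\mathrm{Id}-\Sigma)^{1/2}G'\big)$, where $G'$ is a standard Gaussian vector independent of $(V,S)$. Then $\mathbb E\langle V,S\rangle=\sqrt{2\beta}\,\mathbb E\langle V,S'\rangle$, and Theorem 3.1 applies to $S'$. By Strassen's theorem we may write $\widehat S=\mathbb E(\sqrt v\,G|\widehat S)$, with $G$ conditionally independent of $V$ given $\widehat S$. Hence $\mathbb E\langle V,S'\rangle\le\sqrt v\,w(V)+d$. ∎

The next proposition is the main step of the proof.

**Proposition 3.3** *Let $p\ge1$ and let $\xi$ be a random vector taking finitely many values in $A_p$. Then $\xi$ can be coupled with a random vector $V$ such that*
$$|V|\le C_0p,\qquad\mathbb E|\xi-V|^2\le Cp,\qquad w(V)\le Cp\sqrt L.$$

**Proof.** Let $\xi$ take the values $x_1,\dots,x_M$ with probabilities $\pi_i>0$, and let $\nu_i$ be a measure that witnesses $x_i\in A_p$. Put $z_i=\sqrt L\,x_i$ and $d=C_0p\sqrt L$, so that $|z_i|\le d$.

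Let $S$ be the normalized sum of $L$ independent copies of $X$. Let $S_i$ be the normalized sum of $L$ independent vectors with law $\nu_i$, each centred. With $G$ independent of these sums, let $\rho$ be the law of $U=S+RG$ and $\rho_i$ the law of $z_i+S_i+RG$. The measure $\rho$ is log-concave. By tensorization and data processing,
$$D(\rho_i\|\rho)\le5Lp. \tag{6}$$

*Construction.* Set $\lambda=1/(6R^2)$. For $a\in\mathbb R^M$ define
$$\Phi(y)=\log\sum_ie^{a_i+\lambda\langle z_i,y\rangle},\qquad\psi_i(y)=e^{a_i+\lambda\langle z_i,y\rangle-\Phi(y)}.$$
The function $a\mapsto\int\Phi\,d\rho-\sum_i\pi_ia_i$ is unchanged when a constant is added to all the $a_i$. It is at least $\max_ia_i-\sum_i\pi_ia_i$, because $\rho$ is centred. So it attains its minimum, and we fix a minimizer $a$. Then $\int\psi_i\,d\rho=\pi_i$ for every $i$.

Draw an index $I$ with $Pr(I=i\,|\,S,G)=\psi_i(U)$. Then $x_I$ is distributed as $\xi$. Set
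$$m(y)=\sum_i\psi_i(y)z_i,\qquad m=m(U)=\mathbb E(z_I|U),\qquad\delta=\mathbb E|z_I-m|^2.$$
Direct differentiation gives
$$\nabla\Phi(y)=\lambda m(y),\qquad\nabla\log\psi_i(y)=\lambda(z_i-m(y)),\qquad\mathrm{div}\,m(y)=\lambda\sum_i\psi_i(y)|z_i-m(y)|^2.$$
By Gaussian integration by parts, $\mathbb E\langle m,G\rangle=R\lambda\delta$. We now bound $w(m)$ in terms of $\delta$, and $\delta$ in terms of $w(m)$.

*First inequality.* Couple $U$ in an arbitrary way with a standard Gaussian vector $G_1$. Let $U_1=S'+RG_1$, where $S'$ is a copy of $S$ independent of $(U,G_1)$. Since $\Phi$ is convex, $\Phi(U_1)\ge\Phi(U)+\lambda\langle m,U_1-U\rangle$. Both $U$ and $U_1$ have law $\rho$, so
$$R\,\mathbb E\langle m,G_1\rangle=\mathbb E\langle m,U_1\rangle\le\mathbb E\langle m,U\rangle.$$
Take the supremum over couplings and apply Lemma 3.2(b):
$$R\,w(m)\le\mathbb E\langle m,S\rangle+R^2\lambda\delta\le\tfrac R2\,w(m)+Rd+R^2\lambda\delta.$$
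Therefore
$$w(m)\le2d+2R\lambda\delta. \tag{7}$$

*Second inequality.* Given $I=i$, the vector $U$ has law $\sigma_i=(\psi_i/\pi_i)\rho$. Conditionally on $I=i$, couple it with a vector $U'$ of law $\rho_i$, optimally for the quadratic cost. Let $\sigma_{i,\varepsilon}$ be the conditional law of $U+\varepsilon(U'-U)$.

Relative entropy with respect to a log-concave measure is displacement convex (see [18]). Together with the Gibbs variational principle, this gives, for $0\le\varepsilon\le1$,
$$\int\log\frac{\psi_i}{\pi_i}\,d\sigma_{i,\varepsilon}\le D(\sigma_{i,\varepsilon}\|\rho)\le(1-\varepsilon)D(\sigma_i\|\rho)+\varepsilon D(\rho_i\|\rho).$$
The two ends are equal at $\varepsilon=0$, and $\nabla\log\psi_i$ is bounded. Differentiate at $\varepsilon=0$, use (6) and $D(\sigma_i\|\rho)\ge0$, and average over $i$. We obtain
$$\lambda\,\mathbb E\langle z_I-m,U'-U\rangle\le5Lp.$$

Write $U'=z_I+\eta$. Since $m=\mathbb E(z_I|U)$, we have $\mathbb E\langle z_I-m,U\rangle=0$ and $\mathbb E\langle z_I-m,z_I\rangle=\delta$. Given $I=i$, the vector $\eta$ is distributed as $S_i+RG$, so $\mathbb E\langle z_I,\eta\rangle=0$. Hence
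$$\lambda\delta\le5Lp+\lambda\,\mathbb E\langle m,\eta\rangle.$$
Given $I=i$, Lemma 3.2(b) and the definition of $w$ bound the conditional mean of $\langle m,\eta\rangle$ by $\frac{3R}2w(m|I=i)+Rd$. By Lemma 3.2(a) and (7),
$$\mathbb E\langle m,\eta\rangle\le\tfrac{3R}2\,w(m)+Rd\le4Rd+3R^2\lambda\delta=4Rd+\tfrac12\delta.$$
Thus $\lambda\delta\le10Lp+8\lambda Rd$, and so $\delta\le CLp$. By (7), $w(m)\le CLp$ as well. The vector $V=m/\sqrt L$ has the required properties. ∎

## 4. Proof of Theorem 1.3

**Proposition 4.1** *For every $p\ge1$ there is a finite set $K_p\subset CB_2^n$ such that $\ell(K_p)\le C\sqrt L$ and $A_p\subset C\sqrt p\,B_2^n+pK_p$.*

**Proof.** Let $x_1,\dots,x_M\in A_p$ be a $1$-net of $A_p$. Let $I$ be a random index coupled with $G$ in an arbitrary way, and put $\tau=\mathbb E(G|I)$. We claim that
$$\mathbb E\langle G,x_I\rangle\le r\,\mathbb E|\tau|+Cp\sqrt L,\qquad\text{where }r=C\sqrt p. \tag{8}$$

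Let $J$ be the least integer $j\ge0$ with $|\tau|\le2^j$. Then $J$ is a function of $I$ and $2^J\le1+2|\tau|$, so $\mathbb EJ\le\log_2(1+2\sqrt n)$. Comparison with a geometric law gives $\mathrm{Ent}(J)\le(1+\mathbb EJ)\log2\le CL$.

For each $j$, apply Proposition 3.3 to the law of $x_I$ given $J=j$. Realize the resulting vector $V$ so that it is conditionally independent of $G$ given $I$. Then
$$\mathbb E\langle G,x_I-V\rangle=\mathbb E\langle\tau,x_I-V\rangle\le C\sqrt p\;\mathbb E2^J\le C\sqrt p\,(1+2\,\mathbb E|\tau|).$$
By Lemma 3.2(a), $\mathbb E\langle G,V\rangle\le Cp\sqrt L+C_0p\sqrt{2\,\mathrm{Ent}(J)}\le Cp\sqrt L$. This proves (8).

For $y=(y_i)\in(rB_2^n)^M$ and a measurable partition of unity $\chi=(\chi_i)_{i\le M}$ on $\mathbb R^n$, set
$$\Psi(y,\chi)=\mathbb E\sum_i\chi_i(G)\langle G,x_i-y_i\rangle.$$
If $Pr(I=i|G)=\chi_i(G)$, then $\min_y\Psi(y,\chi)=\mathbb E\langle G,x_I\rangle-r\,\mathbb E|\tau|$, which is at most $Cp\sqrt L$ by (8). The function $\Psi$ is affine in each variable and continuous in $y$, which ranges over a compact convex set. By the minimax theorem there is a choice of $y$ for which
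$$\mathbb E\max_i\langle G,x_i-y_i\rangle=\sup_\chi\Psi(y,\chi)\le Cp\sqrt L.$$
Take $K_p=\{(x_i-y_i)/p:i\le M\}$. ∎

**Proof of Theorem 1.3.** Let $P$ be the set of powers of two in $[2,2n]$, and put
$$K=n^{-1/2}B_2^n\cup\bigcup_{p\in P}(K_p\cup-K_p),\qquad\|t\|_0=\sup_{x\in K}\langle x,t\rangle.$$
This is a norm, and $|t|/\sqrt n\le\|t\|_0\le C|t|$. By Gaussian concentration,
$$\mathbb E\|G\|_0\le C\sqrt L+C\sqrt{\log(2|P|+1)}\le C\sqrt L.$$

Fix $p\in P$ and $t\ne0$, and let $a=C\sqrt p\,|t|+p\|t\|_0$. By (5) and Proposition 4.1, $Pr(|\langle X,t\rangle|>a)\le2e^{-p}$. Borell's lemma then gives $Pr(|\langle X,t\rangle|>ua)\le e^{-pu/6}$ for $u\ge1$. Hence
$$\|\langle X,t\rangle\|_{L_q}\le Ca(1+q/p)\qquad\text{for every }q\ge1.$$
If $q\le n$, choose $p\in[q,2q]$. If $q>n$, choose $p\in[n,2n]$ and use $|t|/\sqrt n\le\|t\|_0$. In both cases $\|\langle X,t\rangle\|_{L_q}\le C(\sqrt q\,|t|+q\|t\|_0)$.

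The orthogonal maps that preserve $\mu$ form a compact group. The last inequality remains true if $\|t\|_0$ is replaced by $\|ht\|_0$ for any $h$ in this group, and hence by the average $\int\|ht\|_0\,dh$. Averaging does not change the Gaussian mean. We take $\|\cdot\|_\mu$ to be this average divided by a large enough absolute constant. ∎

## 5. Lower bounds and symmetry classes

**Proof of Theorem 1.4.** Let $K$ be the compact convex set with support function $\|\cdot\|$, so that $\ell(K)\le1$. For $s\ge0$ put
$$g_s(y)=(2\pi)^{-n/2}\exp\big(-\mathrm{dist}(y,sK)^2/2\big).$$
McMullen's inequality for the Wills functional [11] states that $\int g_s\le e^{s\ell(K)}$. Completing the square,
$$e^{\langle\theta,y\rangle}g_s(y)=(2\pi)^{-n/2}\sup_{z\in sK}\exp\big(-|y-z-\theta|^2/2+\langle\theta,z\rangle+|\theta|^2/2\big).$$
Therefore
$$e^{s\|\theta\|+|\theta|^2/2}\le\int e^{\langle\theta,y\rangle}g_s(y)\,dy\le e^{s+s\|\theta\|+|\theta|^2/2}. \tag{9}$$

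Let $Y_0$ have density proportional to $\int_0^\infty e^{-2s}g_s(y)\,ds$. It is symmetric, and it is log-concave because $(s,y)\mapsto\mathrm{dist}(y,sK)$ is convex. By (9), $\mathbb Ee^{\langle\theta,Y_0\rangle}$ is at most $4e^{|\theta|^2/2}$ when $\|\theta\|\le1/2$, and is infinite when $\|\theta\|\ge2$.

Since $\|\theta\|\le\sqrt{\pi/2}\,|\theta|$, the first fact gives $\mathrm{Cov}(Y_0)\preceq b\,\mathrm{Id}$ for an absolute constant $b$. By log-concavity, $\|\langle Y_0,t\rangle\|_{L_q}\le C(q/p)\|\langle Y_0,t\rangle\|_{L_p}$ for $q\ge p$. So $\mathbb Ee^{u\langle Y_0,t\rangle}$ is finite for $0<u\le cp/\|\langle Y_0,t\rangle\|_{L_p}$, and the second fact gives $\|\langle Y_0,t\rangle\|_{L_p}\ge cp\|t\|$.

With $G$ independent of $Y_0$, set
$$Y=(2b)^{-1/2}\Big(Y_0+\big(2b\,\mathrm{Id}-\mathrm{Cov}(Y_0)\big)^{1/2}G\Big).$$
This vector is isotropic and log-concave, and has the symmetries of $K$. Jensen's inequality, applied to each summand, gives the two terms of the lower bound. ∎

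**Remark 5.1** In Theorem 1.3 one cannot use the $\ell_\infty^n$ norm of a well chosen orthonormal basis. Let $n=k^2$ and apply Theorem 1.4 to the norm $\|t\|_{\rm op}/(2\sqrt k)$ on $k\times k$ matrices. If $t=u\otimes u'$ for independent, uniformly distributed unit vectors, then each coordinate of $t$ in any orthonormal basis has $\psi_1$ norm at most $C/k$. So for some such $t$ all the coordinates are at most $C\log(ek)/k$, whereas $\|t\|_\mu\ge c/\sqrt k$.

We will use a consequence of the majorizing measures theorem [17]. Suppose that $\mathbb Ee^{\langle\tau,y\rangle}\le e^{\sigma^2|y|^2/2}$ for all $y$, and that $\|\cdot\|\le|\cdot|$ is a norm. Then for $u\ge0$,
$$\mathbb E\|\tau\|\le C\sigma\,\mathbb E\|G\|,\qquad Pr\big(\|\tau\|>C\sigma(\mathbb E\|G\|+u)\big)\le2e^{-u^2}. \tag{10}$$
We also record that for $0<\delta\le1$ and $s\in\mathbb R$,
$$1+\delta(\cosh s-1)\le\exp\big(Cs^2/\log(e/\delta)\big). \tag{11}$$
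Indeed, the left side is at most $e^{|s|}$, which suffices when $|s|\ge\frac12\log(e/\delta)$. Otherwise it is at most $1+\sqrt{e\delta}\,s^2/2$.

**Proof of Theorem 1.6.** By Hölder's inequality $\sigma_H$ is an $H$-invariant norm. Comparing second moments gives $\sigma_H(t)\ge|t|/\sqrt n$.

If $X\in\mathcal L(H)$ has law $\mu$, then Theorem 1.3 and (10) give
$$\|t\|_\mu=\int_H\|ht\|_\mu\,dh\le C\sigma_H(t)\sqrt{\log(en)}.$$
This proves the upper bound in (3).

For the lower bound we use a duality familiar from random Fourier series [10]. Fix $t\neq0$. The function $x\mapsto\ell(Hx)$ is a norm, so we may choose $x_0$ with $\ell(Hx_0)=1$ that maximizes $\langle t,x_0\rangle$. Call the maximum $s$.

Consider the convex set of all vectors $\mathbb E\,\zeta(G)$, where $\zeta$ is measurable and $\zeta(z)\in\mathrm{conv}(Hz)$ for every $z$. Its support function is $x\mapsto\ell(Hx)$, so its closure contains $t/s$. For fixed $y$, the function $F(z)=\int_He^{\langle hz,y\rangle}dh$ is convex and $H$-invariant. Hence
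$$F(\mathbb E\,\zeta(G))\le\mathbb EF(\zeta(G))\le\mathbb EF(G)=e^{|y|^2/2}.$$
It follows that $\sigma_H(t)\le s$. Theorem 1.4, applied to the seminorm $\sup_h\langle hx_0,\cdot\rangle$, gives the lower bound in (3).

For the group of sign changes, the left side of (3) is the true order, by (1). For the group of signed permutations,
$$\int_He^{\langle he_1,y\rangle}dh=\frac1n\sum_i\cosh y_i\le1+\frac{\cosh|y|-1}n,$$
so $\sigma_H(e_1)\le C/\sqrt{\log(en)}$ by (11). The product exponential measure then shows that the right side of (3) is the true order for $t=e_1$.

To prove (4), put $\bar\sigma=\mathbb E\sigma_H(G)\ge c$. Theorem 1.4, applied to $\sigma_H/\bar\sigma$, and the upper bound in (3) give $\mathrm{dom}(H)\le C\bar\sigma\sqrt{\log(en)}$. Conversely, let $Y$, with law $\nu$, dominate $\mathcal L(H)$ with constant $D$. By (3) and Theorem 1.3,
$$cp\,\sigma_H(t)\le D\|\langle Y,t\rangle\|_{L_p}\le CD\big(\sqrt p\,|t|+p\|t\|_\nu\big).$$
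Letting $p\to\infty$ and averaging over Gaussian $t$ yields $\bar\sigma\le CD\sqrt{\log(en)}$.

Finally, let $H$ be finite. Then $\int_He^{\langle ht,y\rangle}dh\ge e^{\langle t,y\rangle}/|H|$, and hence $\sigma_H(t)\ge|t|/\sqrt{2\log|H|}$. So $Z_n(\nu)$ contains a Euclidean ball of radius $cn/(D\sqrt{\log|H|})$. Its volume radius is at most $C\sqrt n$ by [16], and therefore $D\ge c\sqrt{n/\log|H|}$. ∎

## 6. Two applications

The first application extends the main theorem of [13] to all isotropic, log-concave measures. With Talagrand's functionals [17], put
$$E_\mu(T)=\gamma_2(T,|\cdot|)+\gamma_1(T,\|\cdot\|_\mu),\qquad d_2(T)=\sup_{t\in T}|t|.$$
For unconditional $\mu$, inequality (1) allows the $\ell_\infty^n$ norm here, and $E_\mu(T)$ is then equivalent to the exponential width $E(T)$ of [13]. For $H$-invariant $\mu$, the norm is at most $C\sqrt{\log(en)}\,\sigma_H$.

**Corollary 6.1** *Let $X_1,\dots,X_N$ be independent, with an isotropic, log-concave law $\mu$, and let $T\subset\mathbb R^n$ be bounded and symmetric. Then*
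$$\mathbb E\sup_{t\in T}\sum_{i=1}^N\langle X_i,t\rangle\le C\sqrt N\,E_\mu(T)$$
*and*
$$\mathbb E\sup_{t\in T}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-|t|^2\Big|\le C\Big(d_2(T)\frac{E_\mu(T)}{\sqrt N}+\frac{E_\mu^2(T)}N\Big).$$

**Proof.** Theorem 1.3 and the standard $\psi_1$ bound give $\mathbb Ee^{\langle X,t\rangle}\le e^{C|t|^2}$ whenever $\|t\|_\mu\le c$. Hence both $\langle X,t\rangle$ and $N^{-1/2}\sum_i\langle X_i,t\rangle$ exceed $u$ in absolute value with probability at most $2\exp(-c\min\{u^2/|t|^2,u/\|t\|_\mu\})$. The first estimate follows by generic chaining [17].

For the second we use a theorem from [14], as stated in [12, Theorem 1.11]. Suppose that a class of functions is bounded by $d$ in $L_q$, with $q>4$, and that its increments, including those from $0$, have tails at most $2\exp(-\min\{u^2/\varrho_2^2,u/\varrho_1\})$ for two metrics $\varrho_1,\varrho_2$. Then the expected supremum of its quadratic process is at most $c_q(d\gamma/\sqrt N+\gamma^2/N)$, where $\gamma$ is the sum of $\gamma_2$ for $\varrho_2$ and $\gamma_1$ for $\varrho_1$. We take $q=6$ and $d=Cd_2(T)$. ∎

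The second application does not refer to the norm $\|\cdot\|_\mu$. It shows that inequality (1) itself holds for most sparse sign vectors, with no symmetry assumption on the measure.

**Corollary 6.2** *Let $X$ be isotropic and log-concave in $\mathbb R^n$, and let $\tau$ be an independent random vector with $\mathbb Ee^{\langle\tau,y\rangle}\le e^{\sigma^2|y|^2/2}$ for all $y$. With probability at least $1-1/n$ over $\tau$, for all $p\ge1$ simultaneously,*
$$\big(\mathbb E_X|\langle X,\tau\rangle|^p\big)^{1/p}\le C\big(\sqrt p\,|\tau|+p\,\sigma\sqrt{\log(en)}\big).$$
*In particular, suppose that the coordinates of $\tau$ are independent, take each of the values $\pm1$ with probability $\delta/2$, and vanish otherwise, where $0<\delta\le n^{-1/2}$. Then (1) holds for $t=\tau$ and all $p\ge1$, with probability at least $1-1/n$.*

**Proof.** Apply (10) to $\|\cdot\|_\mu$ with $u=\sqrt{\log(2n)}$, and use Theorem 1.3. In the special case, (11) gives $\sigma\le C/\sqrt{\log(en)}$, and $\|\tau\|_{\ell_\infty^n}=1$ unless $\tau=0$. ∎
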